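# Oracle false discovery rate control for dependent data is at least as hard as learning parity with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian two-group model with a known correlation matrix, assuming that learning parity with noise is hard for polynomial-size circuits. Fix the non-null proportion, a common signal size and $\epsilon>0$. We construct short-range correlation matrices, with bounded condition number and all correlations at most $\epsilon$, on which the oracle procedure has power at least $1-\epsilon$. For every polynomial-time procedure that controls the marginal false discovery rate, one of these matrices holds its power to at most $\epsilon$ above that of the marginal procedure, which ignores dependence. For non-null proportion $m^{-\tau_1}$ and signal size $(2\tau_2\log m)^{1/2}$, we show that $\tau_2=\tau_1$ is the boundary for attaining oracle power in polynomial time over all positive definite correlation matrices.

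---

Xie, Cai, Maris and Li [23] showed that optimal false discovery rate control under dependence thresholds the joint local false discovery rate. This statistic involves a sum over $2^m$ configurations, so they proposed its marginal version as a substitute. The correction [22] justifies the substitution when the signals are strong enough to be found one at a time. For weaker signals it can lose much power [12, 14], and one would like another feasible procedure that attains the oracle. We show that, under a standard cryptographic assumption, no such procedure exists. Even for well-conditioned, short-range dependence, almost the whole gap between the marginal procedure and the oracle can be out of computational reach.

Let $\theta_1,\dots,\theta_m$ be independent Bernoulli$(p)$ variables, and let
$$X=\mu\theta+Z,\qquad Z\sim N(0,\Sigma),\qquad \sigma_{ii}=1,$$
with $Z$ independent of $\theta$ and with $p,\mu,\Sigma$ known. This is the model of [22] with equal non-null means. Put
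$$T_{OR,i}=\mathrm{pr}(\theta_i=0\mid X),\qquad T_{MG,i}=\mathrm{pr}(\theta_i=0\mid X_i),\qquad q_i=1-T_{MG,i}.$$
The risk of a statistic $T\in[0,1]^m$ is $\mathcal R(T)=E\sum_i(1-T_i-\theta_i)^2$, so that $\mathcal R(T)-\mathcal R(T_{OR})=E\|T-T_{OR}\|^2$. Write $|x|$ for the number of nonzero entries of a vector $x$. For a procedure $\delta\in\{0,1\}^m$, define, with $0/0=0$,
$$\mathrm{mFDR}=\frac{E\sum_i\delta_i(1-\theta_i)}{E|\delta|},\qquad \mathrm{FDR}=E\,\frac{\sum_i\delta_i(1-\theta_i)}{|\delta|},\qquad \mathrm{Pow}=\frac{E\sum_i\delta_i\theta_i}{mp}.$$
The oracle procedure maximizes power subject to $\mathrm{mFDR}\le\alpha$. The marginal procedure thresholds $T_{MG}$ at the same mFDR level. Its power $\mathrm{Pow}_{MG}$ does not depend on $\Sigma$.

A statistic or procedure is *efficient* if it is computed by randomized circuits of size polynomial in $m$, reading polynomially many binary digits of $X$ and $\Sigma$. This includes every polynomial-time algorithm.

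We consider two regimes for the signals.

**Assumption (F).** The parameters $p\in(0,1)$ and $\mu>0$ are fixed.

**Assumption (S).** $p=m^{-\tau_1}$ and $\mu=(2\tau_2\log m)^{1/2}$, where $0<\tau_2<\tau_1<1$.

The hard matrices will satisfy the following condition, with constants $\epsilon,\tau,\kappa$.

**Assumption (C).** $|\sigma_{ij}|\le\epsilon$ for all $i\ne j$. Under (F), the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\sigma_{ij}=0$ for $|i-j|\ge m^\tau$. Under (S), they lie in $[p/(\kappa\log^2m),\kappa]$, and $\sigma_{ij}=0$ for $|i-j|\ge m^{\tau_1+\tau}$.

The computational assumption is the following.

**Assumption (L).** Fix any $\eta\in(0,1/2)$ and integers $0<D_1<D_2$. Let $H$ be uniform on $\mathbb F_2^{D_1n\times D_2n}$, let $e$ have independent Bernoulli$(\eta)$ entries, and let $y$ be uniform on $\mathbb F_2^{D_1n}$, all independent. Circuits of size polynomial in $n$ distinguish $(H,He)$ from $(H,y)$ only with negligible advantage, that is, smaller than every inverse polynomial.

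**Remark.** Assumption (L) is the syndrome form of learning parity with noise, with constant noise and linearly many samples. It expresses the hardness of decoding random binary linear codes [1, 2, 8]. Some such assumption is needed: if $\mathrm P=\mathrm{NP}$, then $T_{OR}$ can be approximated efficiently under (C) by approximate counting [18].

**Theorem 1.** *Assume (L), and either (F) or (S). For all $\epsilon,\tau\in(0,1)$ there are a constant $\kappa$ and random correlation matrices $\Sigma=\Sigma^{(m)}$ with the following property. For every efficient statistic $\hat T$ and all large $m$, with probability at least $1-\epsilon$ the matrix $\Sigma$ satisfies (C) and*
$$\mathcal R(T_{OR})\le\epsilon mp,\qquad \mathcal R(\hat T)\ge\mathcal R(T_{MG})-\epsilon mp .$$

**Theorem 2.** *Assume (L) and (F), and let $0<\alpha<1-p$. For all $\epsilon,\tau\in(0,1)$ there is a constant $\kappa$ with the following property. For every efficient procedure $\delta$ and all large $m$, there is a $\Sigma$ satisfying (C) at which the oracle procedure has power at least $1-\epsilon$, while*
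$$\mathrm{mFDR}(\delta)>\alpha\qquad\text{or}\qquad \mathrm{Pow}(\delta)\le\mathrm{Pow}_{MG}+\epsilon .$$

**Theorem 3.** *Let $p=m^{-\tau_1}$ and $\mu=(2\tau_2\log m)^{1/2}$, with $0<\tau_1<1$ and $\tau_2>0$.*

*(i) If $\tau_2>\tau_1$, a marginal threshold has $\mathrm{mFDR}\to0$, $\mathrm{FDR}\to0$ and $\mathrm{Pow}\to1$, uniformly over all correlation matrices.*

*(ii) Suppose $\tau_2<\tau_1$ and (L) holds. For all $\alpha,\epsilon,\tau\in(0,1)$ there is a constant $\kappa$ with the following property. For every efficient $\delta$ and all large $m$, there is a $\Sigma$ satisfying (C) at which the rule $1\{T_{OR,i}<1/2\}$ has mFDR and FDR at most $\epsilon$ and power at least $1-\epsilon$, while*
$$\mathrm{Pow}(\delta)\le\mathrm{FDR}(\delta)+\epsilon,\qquad\text{and}\qquad \mathrm{Pow}(\delta)\le\epsilon\ \text{ if }\ \mathrm{mFDR}(\delta)\le\alpha .$$

**Remark.** Theorem 2 gives the marginal procedure an optimality property at every fixed signal strength. Among efficient procedures that control mFDR on the class (C), it minimizes the worst-case power loss relative to the oracle, up to $2\epsilon$. Theorem 3(i) is elementary and is the case covered by Theorem 6 of [22]. Part (ii) shows that no efficient procedure can lower the boundary $\tau_2=\tau_1$ found there. We do not treat the boundary itself. The constant $\kappa$ is large and the matrices are built for the purpose, so nothing is claimed about any particular linkage disequilibrium matrix.

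**Remark.** Efficient methods are known for block and equicorrelated dependence [12], for the best rule based on a small neighborhood [14], and for rate-optimal selection with sparse Gram matrices [13]. The exponential sum defining the oracle is not itself a lower bound, as noted in [10].

The closest lower bounds concern linear regression, of which our model is the case with design $\Sigma^{-1/2}$. Those in [20, 24] use worst-case observations or signals, and those in [5] concern a restricted class of estimators. Average-case reductions for sparse regression appear in [4, 11]; the authors of [11] point out that their average-case hard designs are very ill-conditioned. Under (F), Theorem 1 has an independent prior, a correctly specified model, constant signal-to-noise ratio and a square design with bounded condition number. We know of no earlier hardness result in this setting that rests on a standard cryptographic assumption.

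**Remark.** The proof borrows several ideas. Step 2 uses an overlap gap of the kind studied in [9, 17]. Step 3 adapts tools from quantum error correction: the surface code [6], its product with a classical code (compare [19]), the encoding of an unprotected bit [16], and cluster counting [15]. Step 4 replaces noisy leakage by occasional exact leakage, as in [7].

## Proof of Theorem 1

After some preliminaries, Step 2 tunes a system of z-scores so close to a phase transition that a vanishing fraction of extra bits reveals almost all of $\theta$. Steps 3 and 4 place an encryption of those bits in a small number of further z-scores. The oracle can decrypt it, and an efficient statistic cannot. The difficulty is that a bounded condition number makes each local measurement err, and leak, with constant probability. Step 5 assembles the parts.

Below, $c$ and $C$ are positive constants not depending on $m$, and "w.h.p." means with probability tending to one.

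### 1) Preliminaries

Let $q$ be a copy of $q_1$. Then $\mathcal R(T_{MG})=m(p-Eq^2)$. Under (S), we have $q_1\le\{2p\exp(\mu X_1-\mu^2/2)\}^s$ for every $s\in(0,1)$, and therefore
$$Eq^2=pE(q_1\mid\theta_1=1)\le2p\,m^{-s(\tau_1-\tau_2-s\tau_2)}.$$
Take $s$ small. For some $c_0>0$ and all large $m$,
$$Eq^2\le(1-c_0)p\ \text{ in both regimes},\qquad Eq^2\le pm^{-c}\ \text{ under (S)}.\tag{1}$$

Let $b=1$ under (F) and $b=\lfloor1/p\rfloor$ under (S). A *cell* is a set of $b$ coordinates with independent noise. Its *count* is the sum of its $\theta_i$, and its *parity* is the count modulo 2. Given only the z-scores of the cell, let $\pi$ be the probability that the count is odd, and let $v$ be the variance of the count.

Under (S), (1) shows that $\sum q_i\to1$ and $\sum q_i^2\to0$ in probability, where the sums run over the cell. Hence $\pi\to(1-e^{-2})/2$ and $v\to1$. Under (F), $\pi=q$ and $v=q(1-q)$. In both regimes, $(\pi,v)$ has a limit in law satisfying
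$$0<\pi_\infty<1,\qquad\pi_\infty\ne1/2,\qquad v_\infty>0\qquad\text{almost surely}.\tag{2}$$

Under (S), decrease $\tau$ so that $\tau<\min(\tau_1,1-\tau_1)$. For a small constant $\rho\le1/2$, set
$$n=\lfloor m^{\tau/11}\rfloor,\quad N=n^{10}b,\quad k=Np\asymp n^{10},\quad K=n^6,\quad \ell=\log(e/p),\quad r=\lceil\rho k\ell\rceil .$$

### 2) A system near its phase transition

The *bulk* consists of $N$ coordinates with independent noise, divided into cells. In this step $\theta$, $Z$ and $Y=\mu\theta+Z$ refer to the bulk only. For $x\in\{0,1\}^N$, let $t(x)\in\mathbb F_2^K$ list the parities of the first $K$ cells.

Let $B$ be an $r\times N$ matrix with independent entries uniform on $\{\pm k^{-1/2}\}$. For $\gamma\ge0$, put $s^2=p\mu^2/(p\mu^2+\gamma^2)$. Add $r$ coordinates with noise
$$Z_{N+j}=-\{p(1-s^2)\}^{1/2}(BZ)_j+s\xi_j,\tag{3}$$
where the $\xi_j$ are new independent standard normal variables. The rows of $p^{1/2}B$ are unit vectors, so (3) has variance one. Given $B$ and $Y$, observing the new z-scores is equivalent to observing
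$$W=\gamma B\theta+\nu,\qquad \nu_j=\xi_j+(\mu/s)\theta_{N+j}.$$
Write $\mathcal D=(B,Y,W)$.

**Lemma 1.** *There is $a\in(0,1)$ such that, for every small $\omega>0$ and every $\rho$ small enough in terms of $\omega$, some bounded sequence $\gamma=\gamma_m$ has the following properties.*

*(i) For any random $\hat t\in\mathbb F_2^K$, some estimator based on $(\mathcal D,\hat t)$ satisfies*
$$E\|\hat\theta-\theta\|^2\le\Big\{\omega+\frac{4E|\hat t-t(\theta)|}{aK}+o(1)\Big\}k.$$

*(ii) Let $J\subset\{1,\dots,K\}$ be independent of all the variables above, and let $U$ list the counts of the cells in $J$. Every estimator based on $(\mathcal D,J,U)$ satisfies*
$$E\|\hat\theta-\theta\|^2\ge N(p-Eq^2)-\Big\{\omega+\frac{32E|J|}{a^2K}+o(1)\Big\}k.$$

*Proof.* Under (S) we may take $\nu=\xi$. For (i), all the $\theta_{N+j}$ vanish w.h.p., because $rp\to0$, and the estimator below has at most $2k$ nonzero entries. For (ii), we may reveal the $\theta_{N+j}$.

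Thus the density $f$ of $\nu_j$ is the standard normal density $\varphi$ under (S), and a mixture of two translates of $\varphi$ under (F). The function $\psi=-\log f$ is positive, and $E\psi(\nu_j)\le3$. We restrict $\gamma$ to $[0,\Gamma]$, where the constant $\Gamma$ is chosen in 2.4. Then $|\psi'(x)|\le C(1+|x|)$. All probability bounds below are uniform in $\gamma\in[0,\Gamma]$.

Let $Q$ and $\Pi$ be the posterior laws of $\theta$ given $Y$ and given $\mathcal D$. If $g$ is the density of $W$ given $(B,Y)$, then
$$\Pi(x)=Q(x)\,f^{\otimes r}(W-\gamma Bx)/g(W).$$
Define the near, far and typical sets
$$\mathcal N=\{x:|x-\theta|\le\omega k\},\qquad \mathcal F=\{x:\langle x,\theta\rangle\le NEq^2+\omega k\},$$
$$\mathcal T=\{x:(1-\omega)k\le|x|\le(1+\omega)k\}.$$
Take $\omega\le c_0/4$. By (1),
$$c_0k\le|x-\theta|\le3k\qquad\text{if }\theta\in\mathcal T\text{ and }x\in\mathcal F\cap\mathcal T.\tag{4}$$
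Since $E\Pi(\mathcal T^c)=\mathrm{pr}(\theta\notin\mathcal T)$, the Chernoff and Markov inequalities show that w.h.p. $\theta\in\mathcal T$ and $\Pi(\mathcal T^c)\le e^{-ck}$.

**2.1)** We first show that, for $\rho$ small in terms of $\omega$, w.h.p.
$$\Pi(\mathcal N^c\cap\mathcal F^c)\le e^{-ck}.\tag{5}$$

If $x$ is drawn from $Q$, then $\langle x,\theta\rangle$ is Binomial$(N,Eq^2)$. Use Hoeffding's inequality under (F). Under (S), use (1) and the tail bound $\{eNEq^2/(\omega k)\}^{\omega k}$. For some $c_1=c_1(\omega)>0$, this gives
$$EQ(\mathcal F^c)\le e^{-c_1k\ell}.\tag{6}$$

For $x\notin\mathcal N$, each entry of $B(\theta-x)$ is a sum of more than $\omega k$ independent terms $\pm k^{-1/2}$. Since $\varphi$ has bounded variation, the Berry–Esseen theorem gives
$$\sup_yE_B\,\varphi\big(y+\gamma\{B(\theta-x)\}_j\big)\le\{2\pi(1+\gamma^2\omega)\}^{-1/2}+o(1).$$
The rows of $B$ are independent. Hence, for large $m$, conditionally on $(\theta,Y,\nu)$,
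$$E_B\,f^{\otimes r}(W-\gamma Bx)\le(1+\gamma^2\omega)^{-r/2}\le\{\omega(1+\gamma^2)\}^{-r/2}.\tag{7}$$

Let $g_0$ be the $N(0,(1+\gamma^2)I_r)$ density. Then $\mathrm{pr}\{g(W)\le e^{-r}g_0(W)\}\le e^{-r}$. Given $\theta\in\mathcal T$, the $W_j$ are independent, with second moments at most $(3+p\mu^2)(1+\gamma^2)$ and bounded fourth moments. By Chebyshev's inequality applied to $\|W\|^2$, w.h.p.
$$g(W)\ge e^{-C_1r}(1+\gamma^2)^{-r/2},$$
where $C_1$ does not depend on $\Gamma$, $\omega$ or $\rho$. By (6), (7) and Markov's inequality, the left side of (5) is w.h.p. at most $e^{C_1r}\omega^{-r/2}e^{-c_1k\ell/2}$. This proves (5), with a bound on $\rho$ that does not depend on $\Gamma$.

**2.2)** We next show that $t$ separates $\mathcal N$ from its complement.

Draw $x$ from $\Pi$. The law of $(\theta,x)$ is invariant under permutations of the coordinates. Given $|x-\theta|=j$, the set of disagreements is therefore a uniform $j$-subset. Any event for this subset has probability at most $N+1$ times its probability under independent Bernoulli$(j/N)$ sampling.

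Under that sampling, the cells independently contain an odd number of disagreements with probability $\{1-(1-2j/N)^b\}/2$. This is at most $\omega$ when $j\le\omega k$. When $c_0k\le j\le3k$, it is at least $8a$, for a constant $a>0$ depending only on the model.

Take $\omega\le a$. Hoeffding's inequality bounds the probability of each of the events
$$\{x\in\mathcal N,\ |t(x)-t(\theta)|>2aK\},\qquad\{c_0k\le|x-\theta|\le3k,\ |t(x)-t(\theta)|\le4aK\}$$
by $(N+1)e^{-2a^2K}$. Now use Markov's inequality, (4), (5) and $\log N\ll K\ll k$. W.h.p.,
$$\Pi\{x\in\mathcal N,\ |t(x)-t(\theta)|>2aK\}+\Pi\{x\notin\mathcal N,\ |t(x)-t(\theta)|\le4aK\}\le e^{-a^2K}.\tag{8}$$

**2.3)** Put $R=\log\Pi(\mathcal N)-\log\Pi\{|x-\theta|\le3k\}\le0$. We show that
$$\mathrm{Var}(R)\le Ck\log^3m=o(K^2).\tag{9}$$

Let $u\in\{0,1\}^N$ mark the disagreements between $x$ and $\theta$. Then $\Pi(x)\propto e^{\mathcal H(u)}$, where
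$$\mathcal H(u)=\sum_iu_i\lambda_i-\sum_j\psi\{\nu_j-\gamma(\tilde Bu)_j\},$$
$$\lambda_i=(1-2\theta_i)\Big(\log\frac p{1-p}+\mu Z_i\Big)-\frac{\mu^2}2,\qquad\tilde B_{ji}=(1-2\theta_i)B_{ji}.$$
By the symmetry of $B$, the inputs $\lambda_i$, $\nu_j$ and $\tilde B_{ji}$ are mutually independent. The variable $R$ is a difference of two terms of the form $G=\log\sum_ue^{\mathcal H(u)}$, each summed over a fixed subset of $\{|u|\le3k\}$.

Resample one input, and use a prime for the result. By Jensen's inequality, $G-G'$ is at most the average of $\mathcal H-\mathcal H'$ under weights proportional to $e^{\mathcal H}$. The Efron–Stein inequality $\mathrm{Var}(G)\le\sum E(G-G')_+^2$ [3, Theorem 3.1] then gives
$$\mathrm{Var}(G)\le E\max_{|u|\le3k}\sum_{\text{inputs}}E'\{\mathcal H(u)-\mathcal H'(u)\}^2,$$
where $E'$ averages over the resampled input.

The inputs $\lambda_i$ and $\tilde B_{ji}$ matter only when $u_i=1$. The $\lambda_i$ therefore contribute at most $Ck\log^2m$. By the bound on $\psi'$, the remaining inputs contribute at most
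$$C\,E\big(1+\max_j\nu_j^2\big)^2\,\Big(r+E\max_{|u|\le3k}\|\tilde Bu\|^2\Big).$$
The first expectation is $O(\log^2m)$. The entries of $\tilde Bu$ are independent and sub-Gaussian with variance proxy 3, so $E\exp(\|\tilde Bu\|^2/12)\le2^{r/2}$. There are at most $(N+1)^{3k}$ choices of $u$, so the second expectation is $O(k\log m)$. This proves (9).

**2.4)** We now choose $\gamma$. Note that $R-\log\Pi(\mathcal N)\to0$ in probability, because $\Pi(\mathcal T)\to1$.

At $\gamma=0$ we have $\Pi=Q$. By (4) and (6), w.h.p. $\Pi(\mathcal N)\le e^{-ck}$. Hence $ER<-K$ for large $m$.

At $\gamma=\Gamma$, use $g(W)\ge Q(\theta)f^{\otimes r}(\nu)$. The negative logarithm of the right side is nonnegative and has mean at most $k\ell+3r\le5k\ell$. So $g(W)\ge e^{-10k\ell}$ with probability at least $1/2$. Choose $\Gamma$ so that $(\rho/2)\log(1+\Gamma^2\omega)\ge12$. By (7), $\Pi(\mathcal N)\ge1/2$ with probability at least $1/3$. By (9), $ER=o(K)$.

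Since $ER$ is continuous in $\gamma$, some $\gamma\in[0,\Gamma]$ has $ER=-a^2K/2$. For this value, (9) gives, w.h.p.,
$$e^{-3a^2K/4}\le\Pi(\mathcal N)\le e^{-a^2K/4}.\tag{10}$$

**2.5)** To prove (i), draw $\hat\theta$ from $\Pi$ conditioned on $|t(x)-\hat t|\le3aK$. Replace it by zero if $|\hat\theta|>2k$. Suppose that $|\hat t-t(\theta)|\le aK$ and that (8) and (10) hold. The conditioning event then contains all but a vanishing fraction of the mass of $\mathcal N$, and it has mass $o\{\Pi(\mathcal N)\}$ outside $\mathcal N$. So the draw lies in $\mathcal N$ with probability $1-o(1)$. The loss never exceeds $2k+|\theta|$, and Markov's inequality for $|\hat t-t(\theta)|$ gives (i).

To prove (ii), let $P_U$ be the probability of the observed value of $U$ given $(\mathcal D,J)$. A count has mean at most 1, and hence entropy at most 2. So $E(-\log P_U)\le2E|J|$. It follows that $P_U\ge e^{-a^2K/8}$, except with probability at most $16E|J|/(a^2K)$. When this bound, (5) and (10) hold,
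$$\Pi(\mathcal F^c\mid U)\le\Pi(\mathcal F^c)/P_U=o(1).$$
The posterior mean $\bar\theta=E(\theta\mid\mathcal D,J,U)$ therefore satisfies
$$E\langle\theta,\bar\theta\rangle\le NEq^2+\omega k+\{32E|J|/(a^2K)+o(1)\}k.$$
Its risk equals $k-E\langle\theta,\bar\theta\rangle$, which gives (ii). $\square$

### 3) A parity network that tolerates errors and leaks

In this step, arithmetic on bits is over $\mathbb F_2$ and the notation is local. A *network* has binary variables, some of which are called *ports*, and *checks*, which are sums of variables. Some variables and checks may be *flagged*. A variable is *exposed* if it is flagged or occurs in a flagged check.

**Lemma 2.** *Let $A$ be a binary $n_1\times n_2$ matrix, where $2\le n_1,n_2=O(n)$. There is a network with $O(n^4)$ variables and checks, and with port vector $u\in\mathbb F_2^{n_2}$. Its index sets do not depend on the entries of $A$. Each check contains at most five variables, and each variable occurs in at most five checks. For an absolute constant $C$ and all small $\epsilon_0$, the following hold.*

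*(i) Suppose each check is read incorrectly with probability at most $\epsilon_0$, independently. From the readings one can compute a vector that w.h.p. equals $A(u+\Delta)$, where $\mathrm{pr}(\Delta_i=1)\le C\epsilon_0^{1/2}$ for each $i$.*

*(ii) Suppose variables and checks are flagged independently with probabilities at most $\epsilon_0$. There is a set $J_0$ of ports, computed in polynomial time from the flags alone, that contains all exposed ports and has $\mathrm{pr}(i\in J_0)\le C\epsilon_0+o(1)$. Every $u\in\ker A$ that vanishes on $J_0$ extends to an assignment in which all checks and all exposed variables are zero.*

*Proof.* **3.1)** We first make the system sparse. Take symbols $x_{ji}$ for $0\le j\le n_1$, $1\le i\le n_2$, and symbols $x'_{ji}$ for $1\le j\le n_1$, $1\le i<n_2$. Put $x'_{j0}=x'_{jn_2}=0$. Let $M$ be the matrix of the linear forms
$$x_{ji}+x_{j-1,i},\qquad x'_{ji}+x'_{j,i-1}+A_{ji}x_{ji}\qquad(1\le j\le n_1,\ 1\le i\le n_2).$$
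Symbols and forms indexed by $(j,i)$ have *position* $(j,i)$. Write $x$ for the vector of all symbols, and $x_0=(x_{0i})$ for the *port symbols*.

Every $x_0\in\ker A$ extends to an element of $\ker M$, by copying and taking partial sums. Telescoping gives a linear map $\Lambda$ with $\Lambda Mx=Ax_0$ for all $x$.

Now take the square grid with vertices $y=(y_1,y_2)\in\{0,\dots,n\}^2$, where $y_1$ is the column and $y_2$ is the height. Introduce a variable $w_v(e)$ for each symbol $v$ and edge $e$. Introduce a variable $g_c(y)$ for each form $c$ and vertex $y$. Delete the following variables, treating them as zero:

- $w_v(e)$, when $e$ is a vertical edge in column $0$ or $n$;
- $g_c(y)$, when $y$ is in column $0$ or $n$;
- $w_v(e)$, when $v$ is a port symbol and both ends of $e$ lie in $F=\{y:y_1>y_2\}$.

A port symbol retains one variable on the bottom row, on the edge from $(0,0)$ to $(1,0)$. These variables are the ports $u$. For faces $f$ and edges $e=\{y,y'\}$, the checks are
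$$\chi_v(f)=\sum_{e\in f}w_v(e),\qquad\beta_c(e)=\{Mw(e)\}_c+g_c(y)+g_c(y').$$
A check containing no variable is known to be zero and is not read. Every assignment satisfies
$$M\chi(f)=\sum_{e\in f}\beta(e)\quad\text{for all }f,\tag{11}$$
$$\Lambda\sum_{e\text{ in the bottom row}}\beta(e)=Au.\tag{12}$$

Give each variable and check a *site* in a box of $\mathbb Z^4$: its position, followed by the lower left corner of its vertex, edge or face. Distances are in the maximum norm. Each site carries a bounded number of objects. A check is within distance 1 of its variables. Checks in the same scalar equation of (11) are within distance 1 of each other.

**3.2)** We prove (i). Change as few readings as possible so that (11) holds, and then apply (12). Let $\zeta$ be the set of checks that are wrong after this correction. Split $\zeta$ into connected components, joining checks at distance at most 1.

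The indicator of each component satisfies (11). By minimality of the correction, at least half of each component was misread originally. At most $C^j$ connected sets of size $j$ contain a given check. A given check therefore lies in a component of size at least $j$ with probability at most $(C\epsilon_0^{1/2})^j$. In particular, w.h.p. no component reaches both height $0$ and height $n$.

Let $(\chi^0,\beta^0)$ be the indicator of the union of the components that reach height $0$. On the event just described, $\beta^0$ vanishes on the top row. Summing (11) over all faces gives
$$\sum_{e\text{ in the bottom row}}\beta^0(e)=M\sum_f\chi^0(f).$$
The output is thus $A(u+\Delta)$, where $\Delta_v=\sum_f\chi_v^0(f)$ for port symbols $v$.

Because of the deletions in $F$, at most $h+2$ checks $\chi_v(f)$ of a port symbol are read at height $h$. Such a check contributes to $\Delta_v$ only if its component has size at least $h+1$. Hence
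$$\mathrm{pr}(\Delta_v=1)\le\sum_{h\ge0}(h+2)(C\epsilon_0^{1/2})^{h+1}=O(\epsilon_0^{1/2}).$$

**3.3)** We prove (ii). Let $\Xi$ be the set of sites within distance 2 of a flagged object. Let $\mathcal U$ consist of all sites in column $0$, together with all connected components of $\Xi$ that meet column $0$. If $\mathcal U$ meets column $n$, let $J_0$ contain all ports. Otherwise, put $v\in J_0$ when $(v,y)\in\mathcal U$ for some $y\in F$. Here $(v,y)$ denotes the site with the position of $v$ and the vertex $y$.

The ball of radius 1 about an exposed variable lies in $\Xi$. It is therefore either contained in $\mathcal U$ or disjoint from it. In particular, every exposed port belongs to $J_0$.

Suppose a site in column $j\ge1$ belongs to $\mathcal U$. Then there is a sequence of $\lceil j/5\rceil$ distinct flagged sites, starting within distance 2 of it, with steps of length at most 5. This has probability at most $(C\epsilon_0)^{\lceil j/5\rceil}$. Column $j$ contains $j$ vertices of $F$, so
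$$\mathrm{pr}(v\in J_0)\le\sum_{j\ge1}j(C\epsilon_0)^{\lceil j/5\rceil}+O(n^3)(C\epsilon_0)^{n/5}=O(\epsilon_0)+o(1).$$

Let $u\in\ker A$ vanish on $J_0$. We may assume $u\ne0$, so that $\mathcal U$ misses column $n$. Extend $u$ to $x\in\ker M$, and define
$$\phi_v(y)=x_v1\{(v,y)\in\mathcal U\},\qquad w_v(\{y,y'\})=\phi_v(y)+\phi_v(y'),\qquad g(y)=M\phi(y).$$
We have $\phi=x$ in column $0$ and $\phi=0$ in column $n$. For every port symbol, $\phi_v=0$ on $F$. Thus the deleted variables vanish and the ports equal $u$. All checks vanish by substitution. Finally, the indicator of $\mathcal U$ is constant on the ball of radius 1 about an exposed variable. Together with $Mx=0$, this makes that variable zero. $\square$

### 4) Encryption by correlated z-scores

Fix $\epsilon_1>0$ and $n$ cells of the bulk. We call them *message cells* and denote their parities by $t\in\mathbb F_2^n$.

**4.1)** We begin with the construction. Let $h_2$ be the binary entropy in bits. By (2), $h=Eh_2(\pi_\infty)<1$. Fix an integer $D>6/(1-h)$. Take $Dn$ new *key cells*, with parities $z$. Let $H$ be a uniform binary $(D-2)n\times Dn$ matrix. Write $H_2$ for its last $n$ rows and $H_1$ for the others. Apply Lemma 2 to the map
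$$A(z,t)=(H_1z,\ H_2z+t).$$
The ports are the parities of the key and message cells. Each other variable is the total parity of $L_1$ new cells. All coordinates of all these cells have independent noise.

Consider a check, and let $I$ be the set of coordinates belonging to its variables. Give the check a *mask* of $d=L_2b$ new coordinates, where $L_2>5L_1$ and $L_2$ is an integer. The mask has noise vector
$$-\frac1{2d}\Big(\sum_{i\in I}Z_i-\sigma\xi_0\Big)\mathbf 1+\varsigma(\xi-\bar\xi\mathbf 1).\tag{13}$$
Here $\xi_0$ and $\xi\in\mathbb R^d$ are new standard normal variables, $\bar\xi$ is the mean of the entries of $\xi$, and $\sigma\in(0,1]$. We choose $\varsigma$ to make the variances in (13) equal to one. Since $|I|+\sigma^2\le d$, we have $1\le\varsigma^2\le2$.

Let $S$ and $S'$ be the sums of $\theta_i$ over $I$ and over the mask. Then
$$V:=\sum_{i\in I}X_i+2\sum_{j\in\text{mask}}X_j=\mu(S+2S')+\sigma\xi_0.\tag{14}$$
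Rounding $V/\mu$ and reducing modulo 2 gives a reading of the check. For a small constant $\sigma$, the readings err independently with probability at most $\epsilon_0$.

**4.2)** We show that the oracle can recover most of the message.

Let $\mathcal L$ be the set of keys whose posterior probability, given the z-scores of the key cells, is at least $2^{-\{h+(1-h)/8\}Dn}$. By Chebyshev's inequality for the log posterior, $z\in\mathcal L$ w.h.p. Choose $\beta_0\in(0,1/4)$ with $h_2(2\beta_0)\le(1-h)/8$. The set
$$\{z+z'+y:\ z'\in\mathcal L,\ |y|\le2\beta_0Dn\}$$
is independent of $H_1$ and has at most $2^{\{h+(1-h)/4\}Dn}$ elements. The matrix $H_1$ has more than $\{h+(1-h)/2\}Dn$ rows. By a union bound, w.h.p. the set contains no nonzero element of $\ker H_1$.

Lemma 2(i) supplies $H_1(z+\Delta_z)$ and $H_2(z+\Delta_z)+t+\Delta_t$. If $|\Delta_z|\le\beta_0Dn$, then $z+\Delta_z$ is the only vector within distance $\beta_0Dn$ of $\mathcal L$ with this image under $H_1$. We can therefore find it, and so obtain $t+\Delta_t$. By Markov's inequality, for small $\epsilon_0$ and large $m$, the resulting estimate satisfies
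$$E|\hat t-t|\le\{C\epsilon_0^{1/2}(1+1/\beta_0)+o(1)\}n\le\epsilon_1n.\tag{15}$$

**4.3)** We next describe the information in a mask.

Let $Y'$ equal $\mu\theta_{\text{mask}}$ plus independent standard normal noise. Since $\varsigma\ge1$, the centered z-scores of the mask can be generated from $Y'$ by adding noise and centering. Their mean is determined by $V$ and $(X_i)_{i\in I}$. It is therefore enough to generate $(V,Y')$. Given the signals and z-scores outside the masks, these pairs are independent across checks, and each has a law $P_S$ depending only on $S$.

Given $Y'$, the count $S'$ is a sum of independent Bernoulli variables. Such a law is unimodal, so its total variation distance from its unit shift equals its largest atom. By Fourier inversion, that atom is at most $C\,\mathrm{Var}(S'\mid Y')^{-1/2}$. The variance is a sum of $L_2$ independent copies of $v$. By (2), it exceeds $cL_2$ except with probability $e^{-cL_2}$. Hence (14) gives
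$$\|P_S-P_{S+2}\|_{TV}\le CL_2^{-1/2}.$$

Put $S_*=5L_1$ under (F) and $S_*=5L_1\lceil\log m\rceil$ under (S). Every check has $S\le S_*$, except with negligible probability. Take $L_2$ to be a large constant multiple of $S_*^2/\epsilon_0^2$. Then the laws $P_S$ with $S\le S_*$ of a given parity share a component of mass at least $1-\epsilon_0$. Thus there are probability laws $P^{(0)},P^{(1)},P'_S$ with
$$P_S=(1-\epsilon_0)P^{(S\bmod2)}+\epsilon_0P'_S,\qquad S\le S_*.\tag{16}$$

**4.4)** Given the bulk and $H$, the new z-scores can now be generated as follows, up to negligible error.

(a) Draw the z-scores of the key cells and of the non-port variables. If a non-port variable has posterior probability $\pi'$ of being odd, flag it with probability $|1-2\pi'|$. Flag each check independently with probability $\epsilon_0$.

(b) Draw the key $z$ from its posterior.

(c) Set each flagged non-port variable to $1\{\pi'>1/2\}$. Set the other non-port variables by independent fair coins.

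(d) Draw the count of each exposed variable given its parity and z-scores, using the true count for a message cell. Draw $(V,Y')$ from $P'_S$ at flagged checks and from $P^{(S\bmod2)}$ at unflagged checks.

Step (c) gives each variable its correct posterior law. A non-port variable is flagged with probability $(E|1-2\pi|)^{L_1}$. By (2), this is at most $\epsilon_0$ for a large constant $L_1$. So Lemma 2(ii) applies.

Step (d) uses the assignment only through the check values and the exposed variables. Suppose two port vectors agree on $J_0$ and have the same image under $A$. Lemma 2(ii) extends their difference to an assignment. Adding this assignment preserves the check values, the exposed variables and the law of the fair coins. Consequently:

$(*)$ *Given $H$, step (a) and the counts of the exposed message cells, the law of the output of (c) and (d) depends on the ports $u$ only through $Au$ and $u_{J_0}$.*

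**4.5)** We now use (L).

Enlarge $J_0$ to a set $J$ as follows. First add all key cells with $\pi\notin[\eta,1-\eta]$. If the set now contains more than $n$ key cells, add all ports. Otherwise add key cells, in a fixed order, until it contains exactly $n$ of them. The set $J$ depends only on step (a), so it is independent of $H$ and of the variables of Step 2. By (2), Lemma 2(ii) and Markov's inequality, for small constants $\eta$ and $\epsilon_0$,
$$E(\text{number of message cells in }J)\le\epsilon_1n.\tag{17}$$
Outside $J$, the key bits can be written $z_i=e_i+e_i'$. Here all the summands are independent given step (a), with $e_i\sim\text{Bernoulli}(\eta)$ and $e'_i\sim\text{Bernoulli}\{(\pi_i-\eta)/(1-2\eta)\}$.

A simulator receives the bulk, including its signals, and a pair $(H',y)$ as in (L), with $D_1=D-2$ and $D_2=D-1$. It runs (a). If $J$ contains all ports, it draws $H$ and runs (b)–(d) itself. Otherwise it proceeds as follows.

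- It places $H'$ in the columns of $H$ outside $J$ and draws the other columns uniformly.
- It draws $z_J$ and $e'$, and forms $y^*=y+H'e'+H_Jz_J$.
- It solves $H\tilde z=y^*$ subject to $\tilde z_J=z_J$. A solution exists whenever $H'$ has full row rank, which fails with probability at most $2^{-n}$.
- It runs (c) and (d) with ports $(\tilde z,t)$.

It outputs $H$ and the new z-scores.

If $y=H'e$, then $y^*=Hz$. By $(*)$, the output has its true law, up to negligible error.

If $y$ is uniform, then $A(\tilde z,t)=y^*+(0,t)$ is uniform and independent of the bulk, $H$, $z_J$ and step (a). By $(*)$, and again up to negligible error, the output depends on the bulk only through $Y$ and the counts of the message cells in $J$.

The simulator has polynomial size. The laws of sums of independent Bernoulli variables are computed by recursion. The components in (16) are sampled by rejection from $P_S$, taking $P^{(0)}$ and $P^{(1)}$ to be normalized pointwise minima. Constants depending on $m$, including $\gamma$, are wired into the circuit. Working to polynomially many digits changes all probabilities negligibly.

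### 5) Completion of the proof

Split the first $K$ cells of the bulk into $n^5$ groups of $n$. Attach an independent copy of Step 4 to each group. This adds $O(n^9b\log^2m)=o(N)$ coordinates. Together with the bulk and the $r$ coordinates in (3), they form a *block*, of size at most $(1+\rho+o(1))N$.

Let $\Sigma$ consist of as many independent blocks as fit, followed by an identity matrix. All but a fraction $\rho+o(1)$ of the $m$ coordinates lie in a bulk.

**5.1)** We check that (C) holds w.h.p. The block size gives the range condition.

By (3) and (13), after reordering, each block has the form
$$\begin{pmatrix}I&0\\ \mathcal E&I\end{pmatrix}\begin{pmatrix}I&0\\0&\Sigma_0\end{pmatrix}\begin{pmatrix}I&\mathcal E^{\mathrm T}\\0&I\end{pmatrix},$$
where the eigenvalues of $\Sigma_0$ are $s^2$, $\sigma^2/(4d)$ and the numbers $\varsigma^2$.

The mask part of $\mathcal E$ has absolute row sums at most $1/2$ and absolute column sums at most $5/2$. Also $\|p^{1/2}B\|\le C$, except with probability $2e^{-N}$ [21, Theorem 4.4.5]. So w.h.p. the outer factors and their inverses have bounded norm in every block. Under (F), $s^2$ is bounded below and $d$ is constant. Under (S), $s^2\ge p$ for large $m$, and $d=O(p^{-1}\log^2m)$. This gives the eigenvalue bounds.

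Correlations involving a mask coordinate are $O(d^{-1/2})$, and so are at most $\epsilon$ for large $L_2$. All other correlations are w.h.p. uniformly $o(1)$, by Hoeffding's inequality for inner products of rows of $B$.

**5.2)** We bound the two risks on average over $\Sigma$. A coordinate outside the bulks contributes at most $p$ to either $\mathcal R(T_{OR})$ or $\mathcal R(T_{MG})$. By Lemma 1(i) and (15),
$$E_\Sigma\mathcal R(T_{OR})\le\{\omega+\rho+4\epsilon_1/a+o(1)\}mp.\tag{18}$$

Let $\hat T$ be efficient, and allow it to read all the matrices $B$ and $H$. These determine $\Sigma$. Its entries take only polynomially many values, whose digits can be wired into a circuit.

Fix a block. A distinguisher generates the variables of Step 2 for this block, and generates all the other blocks. It applies the simulator of 4.5 to $n^5$ independent pairs $(H',y)$. It then runs $\hat T$ and accepts with probability equal to the average squared error on the fixed bulk.

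Replace the pairs $(H',H'e)$ by uniform pairs one at a time. Since $m$ is polynomial in $n$, Assumption (L) shows that the expected error changes negligibly. When all the pairs are uniform, 4.5 and (17) show that Lemma 1(ii) applies with $E|J|\le\epsilon_1K$. Summing over the blocks gives
$$E_\Sigma\mathcal R(\hat T)\ge\mathcal R(T_{MG})-\{\omega+\rho+32\epsilon_1/a^2+o(1)\}mp.\tag{19}$$

**5.3)** Given the matrices $B$ and $H$, a circuit can estimate $\mathcal R(\hat T)$ to within 1 from $m^4$ simulated data sets, except with exponentially small probability. It can then use whichever of $\hat T$ and $T_{MG}$ appears better. Applying (19) to this statistic gives
$$E_\Sigma\{\mathcal R(T_{MG})-\mathcal R(\hat T)\}_+\le\{\omega+\rho+32\epsilon_1/a^2+o(1)\}mp.\tag{20}$$
Choose $\omega$, $\rho$ and $\epsilon_1$ so that $\omega+\rho+32\epsilon_1/a^2<\epsilon^2/3$. Markov's inequality in (18) and (20), together with 5.1, proves the theorem. $\square$

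## Proof of Theorems 2 and 3

**1)** Apply Theorem 1 with a small $\epsilon'$ in place of $\epsilon$, to the statistic $\hat T_i=(T_{MG,i}-\sqrt{\epsilon'}\,\delta_i)_+$. Truncation at zero cannot increase the risk. Expanding the square therefore gives
$$E\sum_i\delta_i(\theta_i-q_i)\le\tfrac12\sqrt{\epsilon'}\,(mp+E|\delta|).\tag{21}$$

At the same $\Sigma$, the rule $1\{T_{OR,i}<1/2\}$ makes at most $2\mathcal R(T_{OR})\le2\epsilon'mp$ errors in expectation. Its power is at least $1-2\epsilon'$ and its mFDR is at most $2\epsilon'$. Its false discovery proportion is at most the number of errors divided by $|\theta|$, so its FDR is at most $4\epsilon'+o(1)$. This proves the claims about the oracle.

Now suppose $\mathrm{mFDR}(\delta)\le\alpha$. Then $E|\delta|\le mp\,\mathrm{Pow}(\delta)/(1-\alpha)$, and (21) gives
$$\mathrm{Pow}(\delta)\le\frac1{mp}E\sum_i\delta_iq_i+\frac{\sqrt{\epsilon'}}{1-\alpha}.\tag{22}$$

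**2)** Under (F), $q$ has a continuous law with support $[0,1]$ and mean $p<1-\alpha$. The marginal procedure rejects when $q_i>t_0$, where $E(q\mid q>t_0)=1-\alpha$. Put $c_\alpha=1-t_0/(1-\alpha)>0$. Then
$$\frac1{mp}E\sum_i\delta_i(q_i-t_0)\le\frac{E(q-t_0)_+}p=c_\alpha\mathrm{Pow}_{MG}.$$
Combining this with (22) and the bound on $E|\delta|$ gives
$$c_\alpha\mathrm{Pow}(\delta)\le c_\alpha\mathrm{Pow}_{MG}+\sqrt{\epsilon'}/(1-\alpha).$$
Taking $\epsilon'$ small proves Theorem 2.

**3)** Under (S), the Cauchy–Schwarz inequality and (1) give $E\sum_i\delta_iq_i=o(mp)$ whenever $E|\delta|=O(mp)$. So (22) proves the mFDR claim in Theorem 3(ii).

For the FDR claim, let $\mathcal A=\{|\delta|>4mp/\epsilon\}$ and $\delta'=\delta1_{\mathcal A^c}$. By a union bound in Theorem 1, we may choose $\Sigma$ so that (21) holds for both $\delta$ and $\delta'$. Then $\mathrm{Pow}(\delta')\le\epsilon/2$ for small $\epsilon'$ and large $m$. Since $|\theta|/(mp)\to1$ in mean,
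$$\mathrm{Pow}(\delta)\le\epsilon/2+\mathrm{pr}(\mathcal A)+o(1).$$
On $\mathcal A$, the false discovery proportion is at least $1-\epsilon|\theta|/(4mp)$. Hence $\mathrm{FDR}(\delta)\ge\mathrm{pr}(\mathcal A)-\epsilon/4$, which completes Theorem 3(ii).

**4)** Finally, let $\tau_2>\tau_1$, and reject when $X_i>x_m=(2\tau_1\log m)^{1/2}$. With $\Phi$ the standard normal distribution function, the expected number of errors is at most
$$m\{\Phi(-x_m)+p\,\Phi(x_m-\mu)\}=o(mp)$$
for every $\Sigma$. The argument of Step 1 of this proof now gives Theorem 3(i). $\square$

## REFERENCES

[1] Applebaum, B., Ishai, Y. and Kushilevitz, E. (2009). Cryptography with constant input locality. *Journal of Cryptology* **22** 429–469.

[2] Blum, A., Furst, M., Kearns, M. and Lipton, R. J. (1994). Cryptographic primitives based on hard learning problems. *CRYPTO '93* 278–291.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

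[4] Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

[5] Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *The Annals of Statistics* **50** 170–196.

[6] Dennis, E., Kitaev, A., Landahl, A. and Preskill, J. (2002). Topological quantum memory. *Journal of Mathematical Physics* **43** 4452–4505.

[7] Duc, A., Dziembowski, S. and Faust, S. (2014). Unifying leakage models: from probing attacks to noisy leakage. *EUROCRYPT 2014* 423–440.

[8] Fischer, J.-B. and Stern, J. (1996). An efficient pseudo-random generator provably as secure as syndrome decoding. *EUROCRYPT '96* 245–255.

[9] Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *The Annals of Statistics* **50** 880–903.

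[10] Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.

[11] Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. arXiv:2402.14645.

[12] Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *Journal of the Royal Statistical Society, Series B* **83** 133–155.

[13] Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *The Annals of Statistics* **40** 73–103.

[14] Karmakar, R., Heller, R. and Rosset, S. (2022). Inference with approximate local false discovery rates. arXiv:2212.08856.

[15] Kovalev, A. A. and Pryadko, L. P. (2013). Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. *Physical Review A* **87** 020304.

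[16] Łodyga, J., Mazurek, P., Grudka, A. and Horodecki, M. (2015). Simple scheme for encoding and decoding a qubit in unknown state for various topological codes. *Scientific Reports* **5** 8975.

[17] Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

[18] Stockmeyer, L. (1985). On approximation algorithms for #P. *SIAM Journal on Computing* **14** 849–861.

[19] Tillich, J.-P. and Zémor, G. (2014). Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength. *IEEE Transactions on Information Theory* **60** 1193–1202.

[20] Verdú, S. (1989). Computational complexity of optimum multiuser detection. *Algorithmica* **4** 303–312.

[21] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[22] Xie, J., Cai, T. T. and Li, H. (2016). Correction to the paper "Optimal false discovery rate control for dependent data". *Statistics and Its Interface* **9** 33–35.

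[23] Xie, J., Cai, T. T., Maris, J. and Li, H. (2011). Optimal false discovery rate control for dependent data. *Statistics and Its Interface* **4** 417–430.

[24] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.
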